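# Joint Conformal Inference for Matrix Completion up to the Largest Possible Group Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study joint confidence regions for $K$ missing entries in one column of a matrix with $n_c$ columns and $n_{\rm obs}$ observed entries. Liang, Xie, Tong and Sesia obtained finite-sample coverage for this problem by reweighting calibration groups. We show that their method can return all of $\mathbb R^K$ once $K$ exceeds a multiple of $\log n_c$.

In the same model, we construct calibration entries that are exactly exchangeable with the test group within each column. This gives coverage at least $1-\alpha$ for every prediction rule, with no Laplace approximation. Under bounded weights, coverage is also at most $1-\alpha+O(K/n_{\rm obs})$ when the average number of observations per column exceeds a multiple of $K+\log n_c$.

We then determine how large $K$ can be. Let $\ell$ be the order of the largest number of observations in a column. Regions of arbitrary shape can match an oracle for $K$ up to order $\ell$. Products of intervals can do so if and only if $K=o(\ell\min\{\ell,\log n_c\})$. The matching lower bounds hold for every valid procedure.

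**Keywords:** conformal inference; exchangeability; approximate inclusion–exclusion; minimax bounds.

## 1 Introduction

### 1.1 Uncertainty Estimation for Large Groups

A system that recommends one product to $K$ people needs confidence intervals that contain all $K$ unknown ratings at once. The errors of a matrix completion model may be strongly dependent within a column, and a Bonferroni correction is then wasteful.

Liang, Xie, Tong and Sesia [1] addressed this with Structured Conformalized Matrix Completion (SCMC). It forms calibration groups from observed entries and weights them to resemble the test group. Their main theorem gives simultaneous coverage at least $1-\alpha$. A second theorem bounds the overcoverage by the expected largest weight.

These results leave three difficulties. First, the weights are computed by an approximation whose consistency is proved only asymptotically, under a different sampling model. Second, each weight contains a product of $K$ factors, so the largest weight can approach one for moderate $K$. Third, no calibration group exists if every column has fewer than $K$ observations.

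### 1.2 Preview of Our Contributions

#### 1.2.1 Exactly Exchangeable Calibration Groups

We condition on one auxiliary time for the observation process and one for each column. The joint law of the observed entries and the test group then factors over entries. Thinning the observed entries one at a time makes them exchangeable with the members of the test group in their column.

Theorem 1 uses this construction to obtain the coverage guarantee of [1] with closed-form weights. It also bounds the overcoverage by $O(K/n_{\rm obs})$, the order that $n_{\rm obs}/K$ independent calibration groups would give. This answers a question from the discussion in [1]: the calibration set can be adapted efficiently to the mismatch between sampling and test weights.

#### 1.2.2 The Largest Feasible Group Size

Since $\mathbb R^K$ is always a valid region, we also compare regions with those of an oracle that knows the matrix. For products of intervals, we extrapolate the coverage of large groups from that of small ones. This matches the oracle even when $K$ exceeds the number of observations in every column. The table gives the feasible group sizes under bounded weights.

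| Method and shape | Feasible $K$ | Results |
|---|---|---|
| SCMC, worst case | at most order $\min\{\ell,\log n_c\}$ | Theorem 4 |
| This paper, any shape | order $\ell$, optimal | Theorems 2 and 3 |
| This paper, products of intervals | $o(\ell\min\{\ell,\log n_c\})$, optimal | Theorems 2 and 3 |

For example, with $\sqrt{n_c}$ observations per column of a square matrix, the limit moves from at most order $\log n_c$ to order $\sqrt{n_c}\log n_c$.

### 1.3 Related Works

SCMC builds on weighted conformal prediction [2] and on the single-entry method of Gui, Barber and Ma [3]. The closest later work is by Lee, Kim and Jung [4]. They calibrate subsets of entries using products of odds, and observe that heterogeneity can make their regions trivial. Lunde et al. [5] list simultaneous coverage as an open direction for jointly exchangeable arrays. We know of no earlier characterization of the feasible group sizes.

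Several of our tools come from other work.

- Exponential clocks are a standard description of weighted sampling without replacement [6]. Conditioning on a threshold time is used in [7].
- Rejection sampling has been used to remove covariate shift [8, 9]. Here it must also handle dependence within and between the observed sample and the test group.
- The argument that pools columns in Theorem 1 adapts the proof of Theorem 4.1 of Bhattacharyya and Barber [10].
- Lemma 2 is a form of approximate inclusion–exclusion [11]. Its exponent is known from the approximate degree of the AND function [12, 13]. We give a direct proof for the truncated Chebyshev expansion of a monomial [14].
- Extrapolation by a logarithmic factor and lower bounds by moment matching appear in species estimation [15] and in learning populations of Bernoulli parameters [16, 17]. The form of our threshold parallels the rates in [17].

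### 1.4 Outline of the Paper

Section 2 defines the model and the comparison with the oracle. Section 3 develops the methods and their guarantees, and Section 4 treats computation. Section 5 gives the impossibility results, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Setup and Problem Statement

We use the model of [1]. The matrix $M\in\mathbb R^{n_r\times n_c}$ is fixed, and $N=n_rn_c$. Each index $x$ has a known sampling weight $w_x>0$ and a known test weight $w^*_x>0$. We write $w^*(A)=\sum_{x\in A}w^*_x$, and define $w(A)$ similarly.

The observed set $\mathcal D_{\rm obs}$ results from $n_{\rm obs}$ successive draws without replacement, each with probabilities proportional to $w$. Let $D_c$ be the set of missing indices in column $c$. Call the column *eligible* if $|D_c|\ge K$. We assume $1\le n_{\rm obs}<n_c(n_r-K+1)$, so that an eligible column always exists. Put
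$$W=\sum_{c\text{ eligible}}w^*(D_c).$$
To generate the test group $X^*$, choose an eligible column $c$ with probability $w^*(D_c)/W$. Then draw $K$ entries from $D_c$ without replacement, with weights $w^*$. This is the test distribution of [1], including its treatment of corner cases.

A *prediction rule* is a family of regions $\mathcal C(G,\tau)\subseteq\mathbb R^K$ fitted on a training set $\mathcal D_{\rm train}\subseteq\mathcal D_{\rm obs}$. Here $G$ is a group of $K$ indices in one column, listed by row. The regions increase with $\tau\in[0,\infty]$, and $\mathcal C(G,\infty)=\mathbb R^K$. Each group has a finite score $S(G)\ge0$ such that
$$M_G\in\mathcal C(G,\tau)\iff S(G)\le\tau.$$
The rule is *coordinatewise* if $\mathcal C(G,\tau)=\prod_{x\in G}\mathcal C_x(\tau)$, as for the cubes and rectangles of [1]. In that case $S(G)$ is a maximum of entrywise scores. It extends to smaller sets, with $S(\emptyset)=0$.

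A procedure maps the observed data and $X^*$, possibly at random, to a region $\hat C$. For a fixed $\alpha\in(0,1)$, it is *valid* if
$$\mathbb P[M_{X^*}\in\hat C]\ge1-\alpha\quad\text{for every }M.\tag{1}$$
Define the true coverage curve and the oracle threshold by
$$F(\tau)=\mathbb P[S(X^*)\le\tau\mid\mathcal D_{\rm obs},\mathcal D_{\rm train}],\qquad \tau^\circ(a)=\inf\{\tau\ge0:F(\tau)\ge1-a\},$$
with $\inf\emptyset=\infty$. The *excess* of a procedure, for a given rule, is the infimum of those $\varepsilon\ge0$ for which
$$\mathbb P\big[\hat C\subseteq\mathcal C(X^*,\tau^\circ(\alpha-\varepsilon))\big]\ge1-\varepsilon\quad\text{for every }M.\tag{2}$$
Small excess means that $\hat C$ usually lies inside the oracle region at a slightly stricter level.

Validity will require no further assumptions. For rates, fix $\kappa\ge2$ and let $d=n_{\rm obs}/n_c$. Call the design *regular* if
$$1\le w_x,w_x^*\le\kappa,\qquad n_c^{1/\kappa}\le n_r\le n_c^\kappa,\qquad 1\le d\le n_r/2,\qquad K\le n_r/4.$$
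The two critical group sizes are
$$\ell=d+\frac{\log n_c}{\log(e+d^{-1}\log n_c)},\qquad K_\star=\ell\min\{\ell,\log n_c\}.$$
Both tend to infinity with $n_c$. If $d\ge\log n_c$, then $\ell\asymp d$ and $K_\star\asymp d\log n_c$.

In statements about regular designs, $C$ denotes a large constant that depends only on $(\alpha,\kappa)$ and may change between occurrences. These statements assume $n_c\ge C$.

## 3 Methods

### 3.1 Method Outline

In each eligible column we simulate a group of missing indices from the test distribution. We then select held-out observations that are exchangeable with its members (Algorithm 1).

If enough observations are selected, we cut them into calibration groups (Algorithm 2). Otherwise, we substitute them for part of the simulated group and extrapolate (Algorithm 3). The choice between these two methods is made in advance, from the design.

### 3.2 Assembling the Matched Calibration Set

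Give each index $x$ an independent exponential clock with rate $w_x$. The first $n_{\rm obs}$ indices to ring have the law of the observed sample. Let $Y$ be the last of them, and let $T$ be its time.

**Algorithm 1 (matching).**

1. Draw $(Y,T)$ from its conditional law given the observed indices. Put $Y$ in $\mathcal D_{\rm train}$. Use a fair coin to assign each other observation to $\mathcal D_{\rm train}$ or to the hold-out set. Fit the prediction rule.
2. Let $H_c$ be the hold-out set in column $c$. Put $P_c=H_c\cup D_c$ and $o_x=(e^{w_xT}-1)/2$.
3. Independently in each eligible column $c$, do the following.
   - Give each $x\in D_c$ a new exponential clock with rate $w_x^*$. Let $G_c$ be the first $K$ indices to ring, and let $(Y_c,T_c)$ be the next index and its time. If $|D_c|=K$, omit $Y_c$ and put $T_c=\infty$.
   - For every $x$ in the column, put $g_x=1-e^{-w_x^*T_c}$. Let $\lambda_c$ be the minimum of $o_x/g_x$ over the column.
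   - Include each $x\in H_c$ in the *matched set* $A_c$ independently with probability $\lambda_cg_x/o_x$.
   - Form a list $z_c$ consisting of $G_c$ in uniformly random order, followed by $A_c$ in uniformly random order.

Write $\mathcal T=(\mathcal D_{\rm train},Y,T)$. Given $\mathcal T$, define a law $\mathbb Q$ as follows. Each index outside $\mathcal D_{\rm train}$ is independently held out with probability $o_x/(1+o_x)$, and is otherwise missing. Step 3 is then applied. The columns are independent under $\mathbb Q$. Put
$$\chi=\mathbb Q\big[|\mathcal D_{\rm obs}|=n_{\rm obs}\big].$$

**Lemma 1.** *The law of the configuration given $\mathcal T$ is $\mathbb Q$ conditioned on $|\mathcal D_{\rm obs}|=n_{\rm obs}$. Moreover, $\mathbb P[\chi<\epsilon]\le N\epsilon$ for every $\epsilon>0$.*

**Proposition 1.** *The following hold on the event that column $c$ is eligible.*

*(a) Condition on $G_c\cup A_c$, $H_c\setminus A_c$, $Y_c$, $T_c$ and all other columns. Under both $\mathbb Q$ and $\mathbb P[\,\cdot\mid\mathcal T]$, the list $z_c$ is a uniformly random ordering of $G_c\cup A_c$.*

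*(b) Under $\mathbb Q$, given $(G_c,Y_c,T_c)$, the other indices $x\in P_c$ fall independently in $A_c$, $H_c\setminus A_c$ or $D_c$. The three probabilities are proportional to $\lambda_cg_x$, $o_x-\lambda_cg_x$ and $1-g_x$.*

### 3.3 Pooled Calibration

For each eligible column, put $m_c=\lfloor|A_c|/K\rfloor$. Cut $z_c$ into consecutive groups $G_{c,0}=G_c,G_{c,1},\dots,G_{c,m_c}$ of size $K$, ignoring any remainder. The entries of $G_{c,i}$ are observed for $i\ge1$. Define
$$\omega_{c,i}=w^*(D_c\setminus G_c)+w^*(G_{c,i}),\qquad \Delta=\max_{c:\,m_c\ge1}\ \max_{0\le i\le m_c}\ \max\Big\{\frac{\omega_{c,i}}{m_c},\,w^*(G_{c,i})\Big\},$$
where an empty maximum is zero. Summing over eligible columns, put
$$\hat R(\tau)=\sum_{c:\,m_c=0}\omega_{c,0}+\sum_{c:\,m_c\ge1}\frac1{m_c}\sum_{i=1}^{m_c}\omega_{c,i}\,\mathbb I[S(G_{c,i})>\tau].$$

**Algorithm 2 (pooled calibration).**

1. Run Algorithm 1. In the column of $X^*$, condition the new clocks so that the first $K$ to ring are the successive entries of $X^*$.
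2. Compute $\hat\tau=\inf\{\tau\ge0:\hat R(\tau)\le\alpha W-3\Delta\}$.
3. Return $\hat C=\mathcal C(X^*,\hat\tau)$.

### 3.4 Calibration by Extrapolation

Choose a block length $s\in\{1,\dots,K\}$ and write $K=Bs+r$ with $0\le r<s$. Choose a degree $L\in\{1,\dots,B\}$ and put $k=r+Ls$. The method will use only $k$ matched observations from a column.

Let $V\sim\mathrm{Bin}(2B,1/2)-B$, and let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. Define coefficients $b_i$ by
$$\sum_{i=0}^Lb_iy^i=\mathbb E\big[\mathsf T_{|V|}(2y-1)\,\mathbb I[|V|\le L]\big].$$
Put $\beta=5e^{-L^2/(4B)}$ if $L<B$, and $\beta=0$ if $L=B$. The choice $s=K$ involves no extrapolation: it gives $k=K$, $b_0=0$, $b_1=1$ and $\beta=0$.

**Lemma 2.** *Mark any subset of a set of size $K$. Let $u_j$ be the probability that all elements of a uniformly random $j$-subset are marked. Then*
$$\Big|u_K-\sum_{i=0}^Lb_iu_{r+is}\Big|\le\beta,\qquad\sum_{i=0}^L|b_i|\le6^L.$$

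Using the probabilities in Proposition 1(b), define
$$q_c(G)=\mathbb Q\big[|A_c|\ge k\mid G_c=G,Y_c,T_c\big],\qquad\bar w_c(G)=\mathbb E_{\mathbb Q}\big[w^*(D_c)\mid G_c=G,Y_c,T_c\big].$$
Suppose that $c$ is eligible and $|A_c|\ge k$. Let $A_{c,j}=\{z_{c,K+1},\dots,z_{c,K+j}\}$ and $G_c'=A_{c,k}\cup\{z_{c,k+1},\dots,z_{c,K}\}$. Put
$$Z_c(\tau)=\frac{\bar w_c(G'_c)}{q_c(G'_c)}\sum_{i=0}^Lb_i\,\mathbb I[S(A_{c,r+is})\le\tau].\tag{3}$$
For all other columns, put $Z_c=0$. Every score in (3) is observed.

To define a margin of error, let
$$\gamma_c=\frac{\min o_x}{1+\max o_x}\cdot\frac{\min w_x^*}{\max w_x^*},\qquad\underline q_c=\mathbb P\big[\mathrm{Bin}((|P_c|-K-1)_+,\gamma_c)\ge k\big],$$
where the extrema are over column $c$. With $\delta=\alpha/N$, put
$$\rho=2\cdot6^L\Big(\sum_c\frac{w^*(P_c)^2}{\underline q_c^2}\Big)^{1/2},\qquad\eta=\frac1W\Big[\beta\sum_cw^*(P_c)+\rho\Big(4+\sqrt{2\log\tfrac1{\delta\chi}}\Big)\Big].$$
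Set $\eta=\infty$ if some $\underline q_c$ is zero.

**Algorithm 3 (extrapolated calibration).**

1. Run Algorithm 1 without using $X^*$, and compute $\hat F=W^{-1}\sum_cZ_c$.
2. Compute $\hat\tau=\inf\{\tau\ge0:\hat F(\tau)\ge1-\alpha+\delta+\eta\}$.
3. Return $\hat C=\mathcal C(X^*,\hat\tau)$.

### 3.5 Finite-Sample Coverage Bounds

The first result is our replacement for Theorems 1 and 2 of [1].

**Theorem 1.** *For every design, matrix and prediction rule, Algorithm 2 satisfies*
$$\mathbb P[M_{X^*}\in\hat C\mid\mathcal D_{\rm train}]\ge1-\alpha.\tag{4}$$
*Suppose also that the design is regular, that $d\ge C(K+\log n_c)$, and that disjoint groups outside $\mathcal D_{\rm train}$ have distinct scores. Then*
$$\mathbb P[M_{X^*}\in\hat C]\le1-\alpha+\frac{CK}{n_{\rm obs}}.$$

The second result covers sparser designs and larger groups. It permits tied scores and controls coverage conditional on all the observed data.

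**Theorem 2.** *Consider Algorithm 3.*

*(a) Suppose the rule is coordinatewise or $s=K$. For every design and matrix, (4) holds. Moreover, with probability at least $1-\delta$ given $\mathcal D_{\rm train}$,*
$$\tau^\circ(\alpha-\delta)\le\hat\tau\le\tau^\circ(\alpha-\delta-2\eta).$$

*(b) For a regular design with $K\le\ell/C$, the choice $s=K$ has excess at most $n_c^{-1/5}$ for every rule.*

*(c) For every regular design there is an explicit choice of $(s,L)$ whose excess, for every coordinatewise rule, is at most*
$$C\exp\Big(-\frac{K_\star}{CK}\Big)+n_c^{-1/5}.$$

## 4 Computational Shortcuts

The auxiliary times can be sampled exactly. If the order of the observations is recorded, $Y$ is the last one. The time $T$ is then a sum of independent exponentials, whose rates are the total weights remaining before each draw. The same fact gives $T_c$ in the test column of Algorithm 2, where $Y_c$ is one further weighted draw.

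If the order is unknown, let $T'$ be the first ringing time among the missing indices. Its conditional density is proportional to
$$e^{-t\sum_cw(D_c)}\prod_{x\in\mathcal D_{\rm obs}}(1-e^{-w_xt}).$$
This function is log-concave, so adaptive rejection sampling [18] applies. Given $T'$, the observed clocks are independent exponentials truncated to $[0,T']$. The largest of them gives $(Y,T)$.

Apart from this draw, model fitting and score evaluation, Algorithm 2 takes $O(N+n_{\rm obs}\log n_{\rm obs})$ operations. A new test group requires rematching only its own column.

In Algorithm 3, $q_c(G_c')$ and $\chi$ are probabilities for sums of independent Bernoulli variables. The usual recursion computes all of them in $O(Nk+Nn_{\rm obs})$ operations. One threshold then serves every test group.

## 5 Limits on the Group Size

### 5.1 Lower Bounds for All Valid Procedures

The next result allows regions of any shape, with any dependence on the observed data and the test group.

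**Theorem 3.** *Consider any regular design with $K\ge C\ell$.*

*(a) There is a fixed prediction rule for which every valid procedure has excess at least $\min\{\alpha,1-\alpha-2/N\}$.*

*(b) For the rule $\mathcal C(G,\tau)=[-\tau,\tau]^K$, every valid procedure has excess at least $C^{-1}\exp(-CK_\star/K)$.*

Thus the range in Theorem 2(b) is optimal up to a constant. For coordinatewise rules, Theorems 2(c) and 3(b) give the following characterization, because $K_\star/\ell\to\infty$ and $K_\star/\ell\le\log n_c$.

**Corollary 1.** *Along any sequence of regular designs with $n_c\to\infty$, validity and vanishing excess are attainable for all coordinatewise rules if and only if $K/K_\star\to0$. For $K\ge C\ell$, the best excess attainable uniformly over these rules lies between $C^{-1}e^{-CK_\star/K}$ and $Ce^{-K_\star/(CK)}$.*

### 5.2 Limitations of SCMC

SCMC can form at most $\xi_{\rm obs}=\sum_c\lfloor(n_r-|D_c|)/K\rfloor$ calibration groups. We allow the number $n\le\xi_{\rm obs}$ that it uses to be any function of $\xi_{\rm obs}$.

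**Theorem 4.** *In a regular design, SCMC with its exact weights returns $\mathbb R^K$ with probability at least $1-1/N$ in each of the following cases.*

*(a) $K\ge C\ell$.*

*(b) $C\log n_c\le K\le n_r/20$, the sampling weights all equal $1$, and the test weights equal $2$ in the first $\lfloor n_r/2\rfloor$ rows and $1$ elsewhere.*

## 6 Discussion

Matching individual entries avoids the products of $K$ likelihood ratios that limit weighted calibration. Combined with extrapolation, it reaches the largest group sizes at which any valid method can match the oracle.

The results have several limitations. The constants in the exponents of Corollary 1 do not agree. The rates require regular designs, although validity does not. The weights are assumed known, and we have not extended the bound for estimated weights in [1]. Finally, we report no experiments, and the margin in Algorithm 3 has not been optimized for matrices of moderate size.

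## A1 Mathematical Proofs

### A1.1 The Matched Calibration Set

**Proof of Lemma 1.** Define a law $\mathbb P_{y,t}$ under which $y$ is a training index. Each other index $x$ is independently missing with probability $e^{-w_xt}$. Otherwise, a fair coin assigns it to training or hold-out.

We have $(Y,T)=(y,t)$ exactly when clock $y$ rings at time $t$ and $n_{\rm obs}-1$ other clocks ring earlier. Hence, for every nonnegative function $f$ of $(Y,T)$ and the assignments,
$$\mathbb Ef=\sum_y\int_0^\infty w_ye^{-w_yt}\,\mathbb E_{y,t}\big[f\,\mathbb I[|\mathcal D_{\rm obs}|=n_{\rm obs}]\big]\,dt.$$
Conditioning $\mathbb P_{y,t}$ on the training set leaves independent assignments with hold-out odds $(e^{w_xt}-1)/2$. This proves the first claim.

For $f=\mathbb I[\chi<\epsilon]$, the inner expectation equals $\mathbb E_{y,t}[\chi\,\mathbb I[\chi<\epsilon]]\le\epsilon$. Integrating over $t$ and summing over $y$ proves the second claim. ∎

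**Proof of Proposition 1.** Given $D_c=D$ with $|D|>K$, the density of $(G_c,Y_c,T_c)$ at $(G,y,t)$ is
$$w_y^*\prod_{x\in G}g_x\prod_{x\in D\setminus G}(1-g_x).$$
Multiply by the $\mathbb Q$-probability that $H_c=H:=P_c\setminus D$ and by the conditional probability that $A_c=A$. Up to the constant $\prod_{x\in P_c}(1+o_x)^{-1}$, the joint density is
$$w_y^*\,\lambda_c^{|A|}\prod_{x\in G\cup A}g_x\prod_{x\in H\setminus A}(o_x-\lambda_cg_x)\prod_{x\in D\setminus G}(1-g_x).\tag{A1}$$
If $|D|=K$, the same expression without $w_y^*$ gives the mass at $t=\infty$.

Given $\mathcal T$, the numbers $g_x$ and $\lambda_c$ depend only on $t$. So (A1) is unchanged when $G\cup A$ is split differently into sets of the same sizes. Such a change also preserves eligibility and $|\mathcal D_{\rm obs}|$. Together with Lemma 1, this proves (a). With $(G,y,t)$ fixed, (A1) factors over the remaining indices, which proves (b). ∎

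### A1.2 Regular Designs

Concavity of $w\mapsto1-e^{-wt}$ gives $\min g_x/\max g_x\ge\min w_x^*/\max w_x^*$ within a column. Therefore, for every design,
$$\lambda_cg_x\ge\min_{x'}o_{x'}\cdot\frac{\min_{x'}w_{x'}^*}{\max_{x'}w_{x'}^*}.\tag{A2}$$
By Proposition 1(b), this implies $q_c(G)\ge\underline q_c$.

In a regular design we always have $W\ge N-n_{\rm obs}-Kn_c\ge N/4$.

**Lemma A1.** *There are positive constants $a_0,a_1,C_1$, depending only on $\kappa$, such that in a regular design the following hold together with probability at least $1-1/N$.*

1. *$\chi\ge N^{-3}$.*
2. *Every column has at most $C_1\ell$ observations.*
3. *If $k\le a_0\ell$, then $\underline q_c\ge n_c^{-1/8}$ for every $c$.*
4. *If $d\ge C\log n_c$, then $|A_c|\ge a_1d$ for every eligible $c$.*

**Proof.** Each exceptional event below has probability at most $N^{-2}$, after a union bound over columns where needed. Claim 1 follows from Lemma 1.

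Put $t_-=d/(2\kappa n_r)$ and $t_+=3d/n_r\le3/2$. The expected number of clocks that ring by $t_-$ is at most $n_{\rm obs}/2$. The expected number that ring by $t_+$ is at least $3n_{\rm obs}/2$. Chernoff's inequality therefore allows us to assume $t_-<T\le t_+$. In that case $T/2\le o_x\le CT$.

*Claim 2.* The number of clocks in a column that ring by $t_+$ has mean at most $3\kappa d$. For $C_1\ge3e^2\kappa$, Chernoff's inequality bounds the probability that it exceeds $C_1\ell$ by $(e\ell/d)^{-C_1\ell}$. Put $v=d^{-1}\log n_c$. Since $\log(e+v)\le\sqrt{e+v}$, we have $e\ell/d\ge\sqrt{e+v}$. The probability is thus at most $n_c^{-C_1/2}$, which suffices for large $C_1$.

*Claim 4.* Toss the training coin for every index in advance. The number of indices in column $c$ that ring by $t_-$ and whose coin selects hold-out has mean at least $d/(8\kappa)$. All of them belong to $H_c$. By (A2), each member of $H_c$ is then matched independently with probability at least $1/C$. Two applications of Chernoff's inequality prove the claim for small $a_1$.

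*Claim 3.* Every index other than $Y$ whose coin selects hold-out belongs to $P_c$. We may therefore assume $|P_c|\ge0.4n_r$ for all $c$. Then $n':=|P_c|-K-1\ge n_r/10$. Also $\gamma_c\ge d/(Cn_r)$. After decreasing $a_1$, we have $\mu:=n'\gamma_c\ge a_1d$. Set $a_0=\min\{a_1/8,1/16\}$.

If $k\le\mu$, then $\underline q_c\ge1/2$, because a binomial median is at least the integer part of the mean. Otherwise $a_1d<k\le a_0\ell$, and hence
$$k\le2a_0(\ell-d)\le2a_0\log n_c\le n'.$$
Divide the $n'$ trials into $k$ batches of size at least $n'/(2k)$. Each batch contains a success with probability at least
$$1-e^{-\mu/(2k)}\ge\frac{\mu}{4k}\ge\frac1{e+v}.$$
It follows that $\underline q_c\ge(e+v)^{-2a_0(\ell-d)}=n_c^{-2a_0}\ge n_c^{-1/8}$. ∎

### A1.3 Pooled Calibration

**Proof of Theorem 1.** Condition on $\mathcal T$, which fixes the score function. Algorithm 2 has the same joint law as the following experiment. First run Algorithm 1 without $X^*$. Then set $X^*=G_c$ with probability $\omega_{c,0}/W$. The miscoverage probability is therefore
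$$\mathbb E\Big[\sum_c\frac{\omega_{c,0}}W\,\mathbb I[S(G_{c,0})>\hat\tau]\ \Big|\ \mathcal T\Big].$$

For $1\le i\le m_c$, use the superscript $(c,i)$ for quantities computed after exchanging blocks $0$ and $i$ of $z_c$. This exchange makes $G_{c,i}$ missing and $G_{c,0}$ observed. It preserves the law by Proposition 1(a). It also preserves $m_c$, $D_c\setminus G_c$ and $\Delta$. Averaging over $i$, the miscoverage probability equals $\mathbb E[\Xi\mid\mathcal T]$, where
$$\Xi=\sum_{c:\,m_c=0}\frac{\omega_{c,0}}W\mathbb I[S(G_{c,0})>\hat\tau]+\sum_{c:\,m_c\ge1}\frac1{m_c}\sum_{i=1}^{m_c}\frac{\omega_{c,i}}{W^{(c,i)}}\mathbb I\big[S(G_{c,i})>\hat\tau^{(c,i)}\big].$$

The definition of $\Delta$ gives $|W^{(c,i)}-W|\le\Delta$ and $\sup_\tau|\hat R^{(c,i)}(\tau)-\hat R(\tau)|\le\Delta$. Hence $\hat\tau$ and all the $\hat\tau^{(c,i)}$ lie between
$$\tau_-=\inf\{\tau\ge0:\hat R(\tau)\le\alpha W-\Delta\}\quad\text{and}\quad\tau_+=\inf\{\tau\ge0:\hat R(\tau)\le\alpha W-5\Delta\}.$$

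If $\tau_-=\infty$, then $\Xi=0$. Otherwise, right-continuity gives $0\le\hat R(\tau_-)\le\alpha W-\Delta$. In particular $\Delta<W$, and
$$\Xi\le\frac{\hat R(\tau_-)}{W-\Delta}\le\alpha.$$
This proves (4).

For the upper bound, consider the event of Lemma A1. Every eligible column has $m_c\ge a_1d/(2K)\ge1$. It follows that
$$\Delta\le CKn_r/d,\qquad\Delta/W\le CK/n_{\rm obs}\le\alpha/5.$$
Thus $\tau_+$ is finite. The total weight of the calibration scores in $\hat R$ is at least $W-\kappa Kn_c\ge\alpha W$, because $K\le n_r/C$.

The scores that are at least $\tau_+$ therefore have weight at least $\alpha W-5\Delta$. This follows from minimality of $\tau_+$ if $\tau_+>0$, and from the total weight if $\tau_+=0$. At most one score equals $\tau_+$, and its weight is at most $\Delta$. Consequently,
$$\Xi\ge\frac{\hat R(\tau_+)}{W+\Delta}\ge\frac{\alpha W-6\Delta}{W+\Delta}\ge\alpha-\frac{7\Delta}W.$$
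Since $\Xi\ge0$ always, $\mathbb E\Xi\ge\alpha-CK/n_{\rm obs}-1/N$. This proves the upper bound. ∎

### A1.4 Calibration by Extrapolation

**Proof of Lemma 2.** The coefficients of $\mathsf T_j(2y-1)$ alternate in sign. Their absolute values sum to $\mathsf T_j(3)\le6^j$, which proves the second claim.

Order the $K$ elements uniformly at random. Set aside the first $r$, and cut the rest into $B$ blocks of length $s$. Let $I$ indicate that the first $r$ elements are marked, and let $U$ count the fully marked blocks. Write $(a)_i=a(a-1)\cdots(a-i+1)$. Exchangeability of the blocks gives $u_{r+is}=\mathbb E[I\,(U)_i/(B)_i]$ for $0\le i\le B$. It therefore suffices to prove $|f_z|\le\beta$ for $z=0,\dots,B$, where
$$f_z=\mathbb I[z=B]-\sum_{i=0}^Lb_i\frac{(z)_i}{(B)_i}.$$
The formula for binomial factorial moments gives
$$f(y):=y^B-\sum_{i=0}^Lb_iy^i=\sum_{z=0}^Bf_z\binom Bzy^z(1-y)^{B-z}.\tag{A3}$$

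Write a complex number $y$ as $\cos^2(\phi/2)$. Put $v=\operatorname{Im}\phi$ and $h=\cosh v=|y|+|1-y|$. Then $y^B=\mathbb E\cos(V\phi)$ and $\mathsf T_j(2y-1)=\cos(j\phi)$. Hence
$$f(y)=\mathbb E\big[\cos(V\phi)\,\mathbb I[|V|>L]\big].$$
Let $\epsilon=\mathbb P[|V|>L]$. Symmetry of $V$ and Hölder's inequality give
$$|f(y)|\le\mathbb E\big[e^{vV}\mathbb I[|V|>L]\big]\le\epsilon^{1/4}(\mathbb Ee^{vV})^{1/2}(\mathbb Ee^{2vV})^{1/4}=\epsilon^{1/4}\Big(\frac{h(1+h)}2\Big)^{B/2}.\tag{A4}$$
In particular, $f_0=f(0)$ and $f_B=f(1)$ have absolute value at most $\epsilon^{1/4}$.

For $0<z<B$, put $p=z/B$, $\sigma^2=Bp(1-p)$ and $u(\theta)=1-p+pe^{\mathrm i\theta}$. Extracting a Fourier coefficient from (A3) gives
$$f_z\binom Bzp^z(1-p)^{B-z}=\frac1{2\pi}\int_{-\pi}^\pi e^{-\mathrm iz\theta}u(\theta)^Bf\Big(\frac{pe^{\mathrm i\theta}}{u(\theta)}\Big)\,d\theta.$$
The argument of $f$ has $h=1/|u(\theta)|$. Also $|u(\theta)|\le1-2p(1-p)\sin^2(\theta/2)$. By (A4), the integrand has absolute value at most
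$$\epsilon^{1/4}\Big(\frac{1+|u(\theta)|}2\Big)^{B/2}\le\epsilon^{1/4}e^{-\sigma^2\theta^2/(2\pi^2)}.$$
The normalized integral is thus at most $\epsilon^{1/4}\sqrt{\pi/2}/\sigma$ in absolute value. We also have $\binom Bzp^z(1-p)^{B-z}\ge1/(\sqrt8\,\sigma)$, by [19, Lemma 17.5.1]. Hence $|f_z|\le2\sqrt\pi\,\epsilon^{1/4}$.

Finally, $\epsilon\le2e^{-L^2/B}$ by Hoeffding's inequality, and $\epsilon=0$ if $L=B$. In both cases $|f_z|\le\beta$. ∎

We also need a standard maximal inequality.

**Lemma A2.** *Let $\nu_c$ be finitely many independent, finitely supported random signed measures on $[0,\infty)$, with total variations at most constants $\rho_c$. Put $\rho^2=\sum_c\rho_c^2$. With probability at least $1-\epsilon$,*
$$\sup_\tau\Big|\sum_c\big(\nu_c[0,\tau]-\mathbb E\nu_c[0,\tau]\big)\Big|\le\rho\big(4+\sqrt{2\log(1/\epsilon)}\big).$$

**Proof.** By symmetrization, the expected supremum is at most $2\mathbb E\sup_\tau|\sum_c\sigma_c\nu_c[0,\tau]|$, where the $\sigma_c$ are independent uniform signs. The expectation over the signs is convex in each $\nu_c$. It therefore suffices to bound it when each $\nu_c$ is a point mass of size $\pm\rho_c$.

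After sorting these points, Doob's $L^2$ inequality gives the bound $2\rho$. So the expected supremum is at most $4\rho$. Changing $\nu_c$ changes the supremum by at most $2\rho_c$, and McDiarmid's inequality completes the proof. ∎

**Proof of Theorem 2.** *(a)* The claims are immediate if $\eta=\infty$. Otherwise, fix $\mathcal T$ and work first under $\mathbb Q$. Define
$$U_c(\tau)=w^*(D_c)\,\mathbb Q[S(G_c)\le\tau\mid D_c]$$
for eligible columns, and $U_c=0$ for the others. For every configuration with $n_{\rm obs}$ observations, $\sum_cU_c=WF$.

Let $\psi_\tau(G)$ be the expectation of $\sum_ib_i\mathbb I[S(G^{(r+is)})\le\tau]$, where $G^{(j)}$ is a uniformly random $j$-subset of $G$. Then
$$\big|\psi_\tau(G)-\mathbb I[S(G)\le\tau]\big|\le\beta.$$
For a coordinatewise rule, this is Lemma 2 with the entries of score at most $\tau$ marked. For $s=K$, the difference is zero for every rule.

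On the event $|A_c|\ge k$, exchange positions $1,\dots,k$ of $z_c$ with positions $K+1,\dots,K+k$. Proposition 1(a) gives the first equality below. The second follows by conditioning on $(G_c,Y_c,T_c)$ and using the definitions of $q_c$ and $\bar w_c$:
$$\mathbb E_{\mathbb Q}Z_c(\tau)=\mathbb E_{\mathbb Q}\Big[\mathbb I[|A_c|\ge k]\frac{\bar w_c(G_c)}{q_c(G_c)}\psi_\tau(G_c)\Big]=\mathbb E_{\mathbb Q}\big[w^*(D_c)\psi_\tau(G_c)\big].$$
The integrands are taken to be zero when $c$ is ineligible. It follows that $|\mathbb E_{\mathbb Q}[Z_c(\tau)-U_c(\tau)]|\le\beta w^*(P_c)$.

Under $\mathbb Q$, the functions $Z_c-U_c$ are independent. Each is the distribution function of a signed measure with total variation at most $2\cdot6^Lw^*(P_c)/\underline q_c$. Apply Lemma A2 with $\epsilon=\delta\chi$, and then condition on $|\mathcal D_{\rm obs}|=n_{\rm obs}$. Lemma 1 gives
$$\mathbb P\Big[\sup_\tau|\hat F(\tau)-F(\tau)|>\eta\ \Big|\ \mathcal T\Big]\le\delta.$$

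Both $\hat F$ and $F$ are right-continuous step functions. Outside the exceptional event, the definition of $\hat\tau$ therefore gives both stated bounds on $\hat\tau$, and $F(\hat\tau)\ge1-\alpha+\delta$. The threshold does not use $X^*$, so the coverage given $\mathcal T$ equals
$$\mathbb E[F(\hat\tau)\mid\mathcal T]\ge(1-\delta)(1-\alpha+\delta)\ge1-\alpha.$$

*(b) and (c)* Put $k_0=\lfloor a_0\ell\rfloor$. If $K\le k_0$, take $s=K$ and $L=1$, so that $\beta=0$. Otherwise take
$$L=\Big\lfloor\min\Big\{\frac{k_0}2,\frac{\log n_c}{15}\Big\}\Big\rfloor,\qquad s=\Big\lfloor\frac{k_0}{L+1}\Big\rfloor.$$
In the second case, $1\le L<B$ and $s\ge k_0/(4L)$. Hence $L^2/B\ge L^2s/K\ge K_\star/(CK)$.

In both cases, $k\le k_0$ and $6^L\le n_c^{1/8}$. On the event of Lemma A1, we obtain $\rho\le2\kappa n_rn_c^{3/4}$ and
$$\eta\le4\kappa\beta+Cn_c^{-1/4}\sqrt{\log n_c}.$$
This bound and the conclusion of (a) hold together with probability at least $1-2/N$. Thus (2) holds with $\varepsilon=8\kappa\beta+n_c^{-1/5}$, which proves both claims. ∎

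### A1.5 Limits on the Group Size

**Proof of Theorem 3.** In each part we choose two distributions for $M$, independent of the sampling of indices. Write $\mathbb P_0$ and $\mathbb P_1$ for the resulting laws. Since (1) and (2) are required for every $M$, they can be averaged under either law. Put $\bar n=\lceil C_1\ell\rceil$. We may assume $K\ge16\bar n$.

*(a)* We use the classical construction of variables with limited independence [20]. Fix a prime $p\ge N$. A *codeword* is the vector of values at $1,\dots,n_r$ of a polynomial over $\mathbb F_p$ of degree less than $\bar n$. We view it as an element of $\{0,\dots,p-1\}^{n_r}$.

Let $\mathcal C(G,\tau)$ be $\{0\}^K$ for $\tau<1$, and $\mathbb R^K$ for $\tau\ge2$. For $1\le\tau<2$, let it be the set of restrictions of codewords to the rows of $G$.

Under $\mathbb P_0$, the columns are independent uniform codewords. Under $\mathbb P_1$, all entries are independent and uniform on $\{0,\dots,p-1\}$. By interpolation, any $\bar n$ entries of a uniform codeword are independent and uniform. By Lemma A1, the two laws of the procedure's input are therefore within $1/N$ in total variation.

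Let $\mathcal E=\{\hat C\not\subseteq\mathcal C(X^*,1)\}$. We have
$$\mathbb P_1[M_{X^*}\in\mathcal C(X^*,1)]=p^{\bar n-K}\le1/N.$$
Validity implies $\mathbb P_1[\mathcal E]\ge1-\alpha-1/N$, and hence $\mathbb P_0[\mathcal E]\ge1-\alpha-2/N$. Under $\mathbb P_0$ we have $F(1)=1$. Thus (2) with $\varepsilon\le\alpha$ requires $\varepsilon\ge1-\alpha-2/N$.

*(b)* Put $J=\min\{\bar n,\lceil\sqrt{4\bar n\log N}\rceil\}$. Then $J\le K/16$ and $J^2\le CK_\star$.

*Step 1: two mixing distributions.* Let $\mathsf F_J$ be the Fejér probability measure on the circle, whose Fourier coefficients are $(1-|j|/J)_+$. Let $\nu_0$ be the equal mixture of $\mathsf F_J$ and a point mass at angle zero. Let $\nu_1=\mathsf F_{2J}$. The Fourier coefficients of $\nu_0-\nu_1$ lie in $[0,1/2]$. They vanish for $|j|\le J$ and equal $1/2$ for $|j|\ge2J$.

Let $\mu_i$ be the law of $y=\cos^2(\phi/2)$ for $\phi\sim\nu_i$. With $V\sim\mathrm{Bin}(2K,1/2)-K$, the identity $y^K=\mathbb E\cos(V\phi)$ gives
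$$\int y^K\,d(\mu_0-\mu_1)\ge\mathbb P[V\ge2J]\ge\tfrac12e^{-4}e^{-16J^2/K}.$$
For the last inequality, note that for $0\le j\le K/2$,
$$\mathbb P[V=j]=\mathbb P[V=0]\prod_{i=1}^j\frac{K-i+1}{K+i}\ge\frac{e^{-2j^2/K}}{2\sqrt K},$$
and sum over the integers $j\in[2J,2J+\sqrt K]$.

Put $\vartheta=\min\{\alpha,1-\alpha\}$ and
$$a=\alpha-\frac\vartheta2\int(1-y^K)\,d(\mu_0+\mu_1)\in[0,\alpha].$$
Let $\Pi_i$ be the probability measure consisting of $\vartheta\mu_i$, a mass $a$ at $0$, and a mass $1-\vartheta-a$ at $1$. Then
$$\int(1-y^K)\,d\Pi_0=\alpha-\zeta,\qquad\int(1-y^K)\,d\Pi_1=\alpha+\zeta,$$
where $\zeta\ge C_2^{-1}e^{-C_2K_\star/K}$ for a constant $C_2=C_2(\alpha,\kappa)$. We may assume $K\ge4C_2\ell$, so that also $\zeta\ge n_c^{-1/4}/C_2$.

Under $\mathbb P_i$, draw $y_c\sim\Pi_i$ independently for each column. Given $y_c$, its entries are independent, equal to $0$ with probability $y_c$ and to $1$ otherwise.

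*Step 2: the observations are nearly indistinguishable.* Fix the observed and test indices. Consider a column with $1\le n\le\bar n$ observations, and any event concerning their values. Its probability given $y=\cos^2(\phi/2)$ is a trigonometric polynomial
$$h(\phi)=\sum_{|j|\le n}h_je^{\mathrm ij\phi}.$$
On the line $\operatorname{Im}\phi=v$,
$$|h(\phi)|\le(|y|+|1-y|)^n=\cosh^nv\le e^{nv^2/2}.$$
Shifting the contour in the Fourier integral by $|j|/n$ gives $|h_j|\le e^{-j^2/(2n)}$.

The probabilities of the event under $\Pi_0$ and $\Pi_1$ are equal if $n\le J$. Otherwise $J^2\ge4\bar n\log N$, and they differ by at most $ne^{-J^2/(2n)}\le n_rN^{-2}$. Summing over columns and using Lemma A1, the two laws of the procedure's input are within $2/N$ in total variation.

*Step 3: comparison with the oracle.* Let $\mathcal E=\{\hat C\not\subseteq\{0\}^K\}$. Under $\mathbb P_1$, the vector $M_{X^*}$ is nonzero with probability $\alpha+\zeta$. Validity therefore requires $\mathbb P_1[\mathcal E]\ge\zeta$.

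Under $\mathbb P_0$, given the observed indices, $1-F(0)$ is a weighted average of independent $[0,1]$-valued variables with mean $\alpha-\zeta$. The weights are $w^*(D_c)/W\le4\kappa/n_c$. By Chebyshev's inequality, $\tau^\circ(\alpha-\zeta/2)=0$ except with probability at most $16\kappa/(n_c\zeta^2)$.

If (2) held with $\varepsilon=\zeta/2$, we would have
$$\zeta\le\mathbb P_1[\mathcal E]\le\frac2N+\frac\zeta2+\frac{16\kappa}{n_c\zeta^2}.$$
This is false for large $n_c$, because $\zeta\ge n_c^{-1/4}/C_2$. Hence the excess is at least $\zeta/2$. ∎

**Proof of Theorem 4.** We use the following properties of SCMC, from Algorithms 1–2 of [1] and the proofs of its Lemmas 2–3.

- Each calibration group consists of $K$ observed entries in one column. The groups are disjoint, and their construction treats the rows symmetrically.
- Condition on the training set, the pruned set, and the unordered collection of calibration and test groups. The weight of each group is then the conditional probability that it is the test group.
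- The output is $\mathbb R^K$ whenever the weight $p_{n+1}$ of the test group exceeds $\alpha$.

The pruned set has size $n_{\rm obs}-K\xi_{\rm obs}$, so this conditioning also fixes $n$.

In case (a), Lemma A1 shows that no calibration group exists, with probability at least $1-1/N$. In that case $p_{n+1}=1$.

In case (b), call the rows of test weight $2$ *heavy* and the others *light*. By symmetry, the rows of each calibration group form a uniform $K$-subset. By Hoeffding's inequality, such a group contains at least $0.545K$ heavy rows with probability at most $e^{-K/C}$.

Put $\mu=(n_r-d)/2\ge n_r/4$. Except with probability at most $4n_ce^{-n_r/C}$, the numbers of heavy and light missing entries in every column both lie in $[0.96\mu,1.04\mu]$. Since $K\le0.2\mu$, each successive test draw is then heavy with conditional probability at least
$$\frac{2(0.76)}{2(0.76)+1.04}>0.59.$$
The test group thus contains more than $0.545K$ heavy rows, except with further probability at most $e^{-K/C}$.

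Now guess that the test group is the one with the most heavy rows, breaking ties by a fixed ordering of the groups. The probability of error is
$$\epsilon\le(N+1)e^{-K/C}+4n_ce^{-n_r/C}.$$
If $\hat p$ is the weight of the guessed group, then $\mathbb E[1-\hat p]=\epsilon$. Markov's inequality gives
$$\mathbb P[p_{n+1}\le\alpha]\le\epsilon+\mathbb P[\hat p\le\alpha]\le\epsilon+\frac\epsilon{1-\alpha}.$$
This is at most $1/N$ once $K$ exceeds a sufficiently large multiple of $\log n_c$. ∎
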